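\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tD}{\widetilde D}
\newcommand{\tF}{\widetilde F}
\renewcommand{\hat}{\widehat}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Exact Inference and Optimal Oracle Rates]{Exact Inference and the Optimal Rate of Oracle Efficiency in Gaussian Instrumental Variables Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belloni, Chernozhukov and Hansen showed that instrumental variables (IV) estimators with a sparse first stage have the same limit distribution as an oracle that knows the optimal instrument. We determine how fast the oracle can be approached in their Gaussian model, and we attain that rate with exact inference. With $s$ relevant instruments among $p\ge n$, we construct an IV estimator whose finite-sample law is within $O(s\log(ep/s)/n)$ of the oracle's on every convex set, with no condition on the design. No estimator has a better worst-case rate. The Anderson--Rubin statistic formed with the same learned instrument is exactly Student distributed, whatever the first stage and the unknown error covariance. Its power function approaches the oracle's at the same rate, which is again optimal. A test based on a single sample split loses at least the square root of this rate. Under a sparse eigenvalue condition, a polynomial-time version attains the rate $s\log p/n$.
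\end{abstract}

\maketitle

\section{Introduction}

When many instrumental variables (IV) are available, the precision of an IV estimator depends on how they are combined, and the best combination has to be learned from the data. Belloni, Chernozhukov and Hansen \cite{BCH} proved that sparse regression can learn it at no asymptotic cost. In this note we find the order of the cost in finite samples, and we show that inference can be made exact without increasing that order.

We work in the model of \cite{BCH}, with the $n$ observations stacked:
\begin{equation}\label{model}
y_1=y_2\alpha_1+W\alpha_2+\epsilon,\qquad y_2=D+v .
\end{equation}
The rows of $\cE=[\epsilon,v]$ are independent $N(0,\Sigma)$, where $\Sigma$ is unknown and nonsingular with diagonal $(\sigma_\epsilon^2,\sigma_v^2)$. The $n\times k_w$ matrix $W$ of controls is fixed and has full column rank, and $N=n-k_w\ge2$. The optimal instrument $D\in\RR^n$ is fixed and unknown. Let $M_W$ be the projection onto the orthogonal complement of the columns of $W$, and put
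$$
\tD=M_WD,\qquad d=\tD/\|\tD\|,\qquad \mu^2=\|\tD\|^2/\sigma_v^2 .
$$
The benchmark for estimating $\alpha_0=(\alpha_1,\alpha_2')'$ is the oracle estimator
$$
\hat\alpha_I=(A'X)^{-1}A'y_1,\qquad A=[D,W],\quad X=[y_2,W].
$$
It is unchanged if $D$ is replaced by $d$.

To learn $D$ we have a fixed $n\times p$ matrix $F$ of technical instruments, where $p$ may far exceed $n$. With $\tF=M_WF$, the error of the best $s$-term approximation is
$$
b_s=\min_{\|\beta\|_0\le s}\|\tD-\tF\beta\|.
$$
The approximate sparsity condition of \cite{BCH} implies $b_s^2\lesssim\sigma_v^2s$. That paper also keeps $k_w$ bounded, and keeps $\sigma_\epsilon$, $\sigma_v$ and the eigenvalues of $Q_n=A'A/n$ bounded above and away from zero. We call these requirements the \emph{standard assumptions}. Under them, and under restricted and sparse eigenvalue conditions on $F$, the main theorem of \cite{BCH} states that LASSO-based IV estimators satisfy
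\begin{equation}\label{first}
(\sigma_\epsilon^2Q_n^{-1})^{-1/2}\sqrt n(\hat\alpha-\alpha_0)\to_d N(0,I).
\end{equation}
The growth condition is $s^2\log^2p=o(n)$ for the full-sample estimator. It is $s\log p=o(n)$ when each half of the sample supplies the instrument for the other, a scheme now called cross-fitting.

Later work extended (\ref{first}) to non-Gaussian, heteroscedastic errors \cite{BCCH} and to general learners \cite{DML,CCL}. Less is known about the error in (\ref{first}). General finite-sample approximations for cross-fitted estimators \cite{CNS} contain the root mean squared error of the first stage, here $\sqrt{s\log p/n}$. For the full-sample LASSO in model (\ref{model}), Ma, Navjeevan and Salahub \cite{MNS} obtain a second-order expansion when $s^2=o(n)$ and a partial beta-min condition holds. Their approximate mean squared error contains an overfitting term of relative order $s^2/n$.

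Exact inference has had a higher price. The Anderson--Rubin test \cite{AR} spends $p$ degrees of freedom and needs $p<N$. The tests of \cite{Kleibergen,Moreira} are exact when the reduced-form covariance is known. Procedures based on the largest score \cite{BCCH,GR} allow $p>n$ and weak instruments, but their critical values grow like $\sqrt{\log p}$. Dufour and Jasiak \cite{DJ} learn the instrument on one subsample and obtain an exact test on the other, which sacrifices the first subsample.

Our construction is as follows. Independently of the data, draw $U$ uniformly from the $N\times n$ matrices with $UU'=I_N$ and $UW=0$. Fix a large absolute constant $C_0$. Let $K$ be the largest positive integer with $\lfloor2^{-K}N\rfloor\ge C_0\log N$, and let $K=1$ if there is none. Put
$$
m_k=\lfloor 2^{k-K}N\rfloor,\qquad n_0=m_0,\qquad n_k=m_k-m_{k-1},\qquad \pi_k=n_k/N,
$$
and cut $U$ into consecutive blocks $U_0,\dots,U_K$ of $n_0,\dots,n_K$ rows. A \emph{sequential first stage} is a sequence $\hat D_0,\dots,\hat D_{K-1}\in\RR^n$ in which $\hat D_k$ is a measurable function of $U$, of $(U_jy_1,U_jy_2)_{j\le k}$, and of auxiliary random numbers independent of $U$ and the data. The learned instrument is the unit vector
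\begin{equation}\label{instr}
\hat d=\sum_{k=0}^K\sqrt{\pi_k}\,U_k'u_k,\qquad u_k=\frac{U_k\hat D_{k-1}}{\|U_k\hat D_{k-1}\|},
\end{equation}
where $u_k$ is the first coordinate vector if $k=0$ or the denominator vanishes. With $\hat A=[\hat d,W]$, we form the ordinary IV estimator and the ordinary Anderson--Rubin statistic:
\begin{equation}\label{est}
\hat\alpha=(\hat A'X)^{-1}\hat A'y_1,\qquad
t(a)=\frac{\sqrt{N-1}\;\hat d'(y_1-ay_2)}{\|(M_W-\hat d\hat d')(y_1-ay_2)\|}.
\end{equation}
We write $t_I(a)$ for the oracle statistic, which uses $d$ in place of $\hat d$.

Our main result has two parts. First, with no assumption beyond (\ref{model}),
\begin{equation}\label{exact}
t(\alpha_1)\ \text{ has Student's distribution with $N-1$ degrees of freedom.}
\end{equation}
Second, under the standard assumptions and for $p\ge n$, a suitable first stage gives
\begin{equation}\label{rate}
\sup_{B\text{ convex}}|\Pp(\hat\alpha\in B)-\Pp(\hat\alpha_I\in B)|\lesssim\frac{s\log(ep/s)}{n},
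\end{equation}
and the power functions of $t$ and $t_I$ differ by at most the same order. This holds for every $F$, and the procedure does not use $s$. The general statement, Theorem \ref{main}, is nonasymptotic and allows any instrument strength and any number of controls. Theorem \ref{lower} shows that no estimator and no test can improve the order in (\ref{rate}), and that a single sample split loses at least its square root.

Several ingredients come from earlier work. Combining adaptively chosen normal statistics with fixed weights is the inverse-normal method for clinical trials \cite{LW}. Learning from earlier observations and testing on later ones is the basis of \cite{LvdL,LYZL}, and Mikusheva \cite{Mikusheva} studies splitting in time order for IV. Our first stages adapt exponential weighting \cite{Zhang06,RT,Gerch} and forward selection \cite{FG,Zhang11}. To our knowledge, the rate (\ref{rate}), its attainment together with (\ref{exact}), and the matching lower bounds are new. Our proofs use Gaussian, homoscedastic errors in an essential way. Appendix A collects notation.

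\section{Properties of the IV Estimator with a Generic Sequential First Stage}

The two results of this section hold for any learner, including the four LASSO variants of \cite{BCH} applied to earlier blocks with arbitrary tuning.

\begin{theorem}[Exact Distribution]\label{pivot}
In model (\ref{model}), for every $D$, $\Sigma$ and sequential first stage, the quantities
$$
W'\cE,\qquad \hat d'\cE,\qquad \cE'(M_W-\hat d\hat d')\cE
$$
are independent. The second is $N(0,\Sigma)$, and the third is Wishart with scale $\Sigma$ and $N-1$ degrees of freedom. In particular, (\ref{exact}) holds.
\end{theorem}

Thus the set of $a$ for which $|t(a)|$ is below the two-sided Student critical value has exactly the nominal coverage, even if $D=0$ or sparsity fails. Since $\hat d$ does not depend on $a$, this set is found by solving one quadratic inequality.

Cross-fitting does not have this property. Suppose that $D=0$, there are no controls, and $F$ has orthonormal columns in each half. With least squares first stages, the standardized cross-fitted score is $(h_a'g_b+h_b'g_a)/(\|h_a\|^2+\|h_b\|^2)^{1/2}$, where $g$ and $h$ are $F'\epsilon/\sigma_\epsilon$ and $F'v/\sigma_v$ computed in halves $a$ and $b$. As $p$ grows, its law tends to $N(0,1+\mathrm{corr}(\epsilon_i,v_i)^2)$.

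The quality of the learner affects only efficiency. It does so through the cumulative prediction error
$$
\cR=\sum_{k=1}^K\min\big\{\|U_k(\hat D_{k-1}-D)\|^2,\ \|U_kD\|^2\big\}.
$$

\begin{theorem}[Generic Comparison with the Oracle]\label{generic}
Suppose that $\tD\ne0$ and $\Pp(\cR>\rho\|\tD\|^2)\le\delta$ for some $\rho,\delta\ge0$. Then, for an absolute constant $C$ and every $x\in\RR$,
\begin{align*}
\sup_{B\text{ convex}}|\Pp(\hat\alpha\in B)-\Pp(\hat\alpha_I\in B)|&\le C\Big(\rho+\frac{\log N}{N}\Big)+\delta,\\
\sup_{a\in\RR}|\Pp(t(a)\le x)-\Pp(t_I(a)\le x)|&\le C(1+x^2)\Big(\rho+\frac{\log N}{N}\Big)+\delta .
\end{align*}
\end{theorem}

The bounds are linear in the squared error $\rho$, whereas a direct perturbation argument would give $\sqrt\rho$. The reason is that, by Theorem \ref{pivot}, the noise terms already have the oracle's joint law. Learning only shrinks the signal by the factor $\hat d'd=1-\|\hat d-d\|^2/2$.

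\section{Examples of Sequential First Stages: Exponential Weights and Forward Selection}

A fit with the usual LASSO rate predicts the next block with squared error of order $\sigma_v^2s\log p$, whatever the size of the block. Summing this over blocks loses a logarithmic factor, as in the streaming bounds of \cite{SWL}. The two methods below carry information from block to block, so that the cost $\log p$ of finding each relevant instrument is paid once.

Both methods set $\hat D_0=0$ and use block $0$ only for the scale estimate
$$
\hat\omega^2=2\|U_0y_2\|^2/n_0 .
$$
We write $\ell_s=\log(e(p\vee N)/s)$ and $L=\ell_1$.

\textbf{1. Exponential weights.} Define a distribution $\Pi_0$ on $\RR^n$ in three steps. Draw $m\in\{1,\dots,p\}$ with probability proportional to $2^{-m}$. Draw a set $S$ of $m$ columns uniformly. Draw $g$ uniformly from the centered ball of radius $\hat\omega\sqrt N$ in the span of $\tF_S$. For $k=1,\dots,K-1$, let
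$$
\Pi_k(dg)\ \propto\ \exp\big\{-\|U_k(y_2-g)\|^2/(4\hat\omega^2)\big\}\,\Pi_{k-1}(dg),
$$
and let $\hat D_k$ be a draw from $\Pi_k$, made with fresh random numbers.

\textbf{2. Forward selection.} Put $\lambda=C_\lambda\hat\omega^2L$, where $C_\lambda$ is a large absolute constant, and put $S_0=\emptyset$. For $k=1,\dots,K-1$, start from $S=S_{k-1}$ and regress $U_ky_2$ on $U_kF_S$. As long as some further column lowers the residual sum of squares by more than $\lambda$, add the best such column to $S$. Call the final set $S_k$. Let $\hat D_k=\tF\hat\beta_k$, where $\hat\beta_k$ is the minimum-norm least squares coefficient of the final regression.

Forward selection runs in time polynomial in $n$ and $p$. We make no such claim for exponential weights. The constants $C_0$ and $C_\lambda$ are not optimized, and Theorem \ref{pivot} holds however they are chosen.

\section{Properties of the IV Estimator with Sparse Sequential First Stages}

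\subsection{Instrument Strength and a Design Condition}

Define
$$
\omega^2=\sigma_v^2+\frac{\|\tD\|^2}{N},\qquad
n_*=\frac{\|\tD\|^2}{\omega^2}=\Big(\frac1{\mu^2}+\frac1N\Big)^{-1}.
$$
The effective sample size $n_*$ is within a factor of two of $\mu^2\wedge N$. Under the standard assumptions it is of order $n$.

Exponential weights need no design condition. For forward selection and for the lower bounds, we use the following bound on the ratio of sparse eigenvalues.

\textbf{Condition SE$(m,\kappa)$.} \textit{There is $\phi_0>0$ such that $\phi_0\|\beta\|^2\le\|\tF\beta\|^2\le\kappa\phi_0\|\beta\|^2$ whenever $\|\beta\|_0\le m$.}

We use it with $m$ a constant multiple of $s$. It then holds for large $n$, with bounded $\kappa$, if the $(s\log n)$-sparse eigenvalues of $\tF'\tF/n$ are bounded above and away from zero.

\subsection{Results}

We first bound the cumulative prediction error.

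\begin{lemma}[Rate for Exponential Weights]\label{EW}
For every $F$, $D$ and $1\le s\le p\wedge N$, exponential weights satisfy $\cR\le C(b_s^2+\omega^2s\ell_s)$ with probability at least $1-C/N$.
\end{lemma}

\begin{lemma}[Rate for Forward Selection]\label{FS}
There is an absolute constant $C_1$ with the following property. If $s\ge1$, $b_s^2\le\omega^2sL$ and Condition SE$(C_1\kappa^2s,\kappa)$ holds, then forward selection satisfies $\cR\le C\kappa^2\omega^2sL$ with probability at least $1-C/N$.
\end{lemma}

Neither lemma requires the nonzero coefficients to be large. Together with Section 2, they give our main theorem.

\begin{theorem}[Exact Inference and Rate of Oracle Efficiency]\label{main}
In model (\ref{model}), let $\hat\alpha$ and $t$ be given by (\ref{instr})--(\ref{est}) with either first stage of Section 3. Then (\ref{exact}) holds. If $\tD\ne0$, define $r$ as follows.
\begin{itemize}
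\item[(i)] For exponential weights, with no further assumption,
$$
r=\min_{1\le s\le p\wedge N}\Big\{\frac{b_s^2}{\|\tD\|^2}+\frac{s\log(e(p\vee N)/s)}{n_*}\Big\}.
$$
\item[(ii)] For forward selection, under the conditions of Lemma \ref{FS},
$$
r=\frac{\kappa^2s\log(e(p\vee N))}{n_*}.
$$
\end{itemize}
Then, for an absolute constant $C$ and every $x\in\RR$,
\begin{align*}
\sup_{B\text{ convex}}|\Pp(\hat\alpha\in B)-\Pp(\hat\alpha_I\in B)|&\le Cr,\\
\sup_{a\in\RR}|\Pp(t(a)\le x)-\Pp(t_I(a)\le x)|&\le C(1+x^2)r .
\end{align*}
\end{theorem}

The second bound compares one-sided and two-sided power functions uniformly over all alternatives. The conclusion of \cite{BCH} follows as a limiting case.

\begin{corollary}[Asymptotic Normality]\label{cor}
Suppose that the standard assumptions hold and $s\log(ep/s)=o(n)$. For every $F$, the estimator based on exponential weights satisfies (\ref{first}). This remains true with $Q_n$ and $\sigma_\epsilon^2$ replaced by $X'\hat A(\hat A'\hat A)^{-1}\hat A'X/n$ and $\|y_1-X\hat\alpha\|^2/n$. If $p\ge n$, the estimator also satisfies (\ref{rate}).
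\end{corollary}

The limit (\ref{first}) by itself is also available from cross-fitting with any consistent first stage \cite[Theorem 2]{BCH}. What Theorem \ref{main} adds is the rate and the exact distribution.

Like split-sample estimators, ours is randomized. The effect of the randomization is small. Given $U$, the difference $(\hat d-d)'\epsilon$ between our score and the oracle's is a sum of martingale differences over blocks. Its mean square is therefore $\sigma_\epsilon^2\Ep\|\hat d-d\|^2$, which is at most $C\sigma_\epsilon^2r$ by (\ref{Delta}) below.

\section{Lower Bounds for Arbitrary Estimators and Tests}

Fix $W$, $F$, $s$ and $\mu$. Let $\cP$ be the set of models (\ref{model}) with $b_s=0$, concentration parameter $\mu^2$, and eigenvalues of $\Sigma$ in $[1/3,3]$. Let $\cP_0$ be the subset with $\alpha_1=0$. Let $\cP_1$ be the subset in which $\alpha_1\|\tD\|$ equals the standard deviation of $y_{1i}$. Fix a level $\gamma\in(0,1/2)$ and put $q_\gamma=\Phi^{-1}(1-\gamma)$. On $\cP_1$, the one-sided oracle test of $\alpha_1=0$ has power $\Phi(1-q_\gamma)$ if the variance is known. Its Student version loses only $O(1/N)$ of this power \cite{HL}.

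A \emph{single-split test} first draws, independently of the data, an orthogonal projection $H$ of rank at most $N-2$ with $\Ep H=\pi M_W$ for some $\pi\in(0,1)$. From $(H,Hy_1,Hy_2)$ it learns a unit vector $z$ in the range of $M_W-H$. It then applies the one-sided level-$\gamma$ Student test to the regression of $y_1$ on $z$ within that range. When there are no controls, this includes training on a random subset of $\pi n$ observations.

\begin{theorem}[Optimality]\label{lower}
Suppose that $2\le s\le p/4$, $\mu\ge1$ and Condition SE$(2s,\kappa)$ holds. Put
$$
\underline r=\min\{1,\ s\log(ep/s)/\mu^2\}.
$$
There are constants $c=c(\kappa,\gamma)>0$ and $\mu_0=\mu_0(\kappa)$ for which the following statements hold, with randomized procedures allowed.
\begin{itemize}
\item[(i)] If $\mu\ge\mu_0$, every estimator $\check\alpha_1$ satisfies
$$
\sup_{\Pp\in\cP}\ \sup_{x}|\Pp(\check\alpha_1\le x)-\Pp(\hat\alpha_{I,1}\le x)|\ge c\underline r .
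$$
\item[(ii)] Every test of level $\gamma$ on $\cP_0$ has power at most $\Phi(1-q_\gamma)-c\underline r$ at some model in $\cP_1$.
\item[(iii)] Every single-split test has power at most $\Phi(1-q_\gamma)-c\sqrt{\underline r}$ at some model in $\cP_1$.
\end{itemize}
\end{theorem}

Suppose that $p\ge N$ and $\mu^2\lesssim N$. This covers the high-dimensional case of \cite{BCH} as well as weaker instruments. Theorem \ref{main}(i) then gives $r\wedge1\lesssim\underline r$ on $\cP$. Hence $\underline r$ is the minimax order of both the distance to the oracle's law and the loss of power. Part (ii) applies to tests that know $s$ and need only be valid under exact sparsity, so exactness for every $D$ and $\Sigma$ costs at most a constant factor. Part (i) also shows that $s\log(ep/s)=o(\mu^2)$ is necessary for uniform oracle efficiency.

Forward selection attains the optimal order when $\kappa$ is bounded, $\mu^2\lesssim N$, and $p/s$ exceeds a fixed positive power of $p\vee N$. If $\log(ep/s)$ is of smaller order than $\log(eN/s)$, or if $\mu^2/N\to\infty$, our upper and lower bounds need not match. We do not know the optimal rate for exact tests in those cases.

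\appendix

\section{Notation and Standard Facts}

We write $\|\cdot\|$ for the Euclidean norm, $\|\beta\|_0$ for the number of nonzero entries, $F_S$ for the columns of $F$ indexed by $S$, and $\beta_S$ for the corresponding subvector. The standard normal distribution function and density are $\Phi$ and $\phi$. Convex sets are taken to be Borel. Outside Appendix G, $c$ and $C$ are positive absolute constants that may change from line to line. They may depend on the fixed choices of $C_0$ and $C_\lambda$. The relation $a\lesssim b$ means that $a/b$ is bounded uniformly in $n$.

Since $\cR\le\|\tD\|^2\le N\omega^2$, all our upper bounds are trivial for bounded $N$. In proving them we therefore take $N$ large. Then
\begin{equation}\label{sizes}
\begin{gathered}
C_0\log N\le n_0\le 3C_0\log N,\qquad n_{k-1}\le n_k\le3n_{k-1},\\
m_k=n_0+\dots+n_k\le2n_k,\qquad m_{K-1}\le N/2,\qquad K\le2\log N .
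\end{gathered}
\end{equation}
Also $s\ell_s\ge L\ge\log N$ for $1\le s\le p\vee N$. We use three standard facts. For the first two see \cite[Chapters 4 and 5]{V}, and for the third see \cite{LM}.

\textbf{(F1)} Let the rows of $V$ be a uniformly random orthonormal $q$-frame in an $m$-dimensional Euclidean space. For a fixed unit vector $x$ in that space, $(m/q)\|Vx\|^2\in[3/4,5/4]$ with probability at least $1-2e^{-cq}$. By a $1/4$-net argument, $(m/q)\|Vx\|^2\in[1/2,3/2]$ for all unit $x$ in a fixed $j$-dimensional subspace with probability at least $1-2\cdot9^je^{-cq}$.

\textbf{(F2)} If $G$ is a $1$-Lipschitz function of a uniform point on the unit sphere of $\RR^N$, then $\Pp(G>\Ep G+u)\le2e^{-cNu^2}$.

\textbf{(F3)} $\Pp(\chi^2_j>2j+3u)\le e^{-u}$.

We choose $C_0$ so that $e^{-cn_0/2}\le N^{-2}$ for the constant $c$ in (F1). The variable $\|M_Wy_2\|^2/(N\omega^2)$ has mean one and variance at most $4/N$, so it lies in $[3/4,5/4]$ with probability at least $1-64/N$. Apply (F1) to $M_Wy_2$ and to $\tD$, conditionally on $y_2$. With probability at least $1-C/N$, for all $k$,
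\begin{equation}\label{scale}
\omega^2\le\hat\omega^2\le4\omega^2,\qquad \|U_ky_2\|^2\le2n_k\omega^2,\qquad\|U_kD\|^2\le2n_k\omega^2 .
\end{equation}
Finally, $Uv$ is $N(0,\sigma_v^2I_N)$ given $U$, and so it is independent of $U$.

\section{Proof of Theorem \ref{pivot}}

Condition on $U$ and the auxiliary random numbers. The matrices $W'\cE,U_0\cE,\dots,U_K\cE$ are independent, and each $U_k\cE$ has independent $N(0,\Sigma)$ rows. The vector $u_k$ is a function of $(U_j\cE)_{j<k}$. Let $O_k$ be an orthogonal matrix with first row $u_k'$, chosen as a measurable function of $u_k$, and put $G_k=O_kU_k\cE$.

Given $W'\cE$ and $(U_j\cE)_{j<k}$, the matrix $G_k$ has independent $N(0,\Sigma)$ rows. By induction, the $N\times2$ matrix $G$ obtained by stacking the $G_k$ has independent $N(0,\Sigma)$ rows and is independent of $W'\cE$.

Let $b\in\RR^N$ have entry $\sqrt{\pi_k}$ at the first position of block $k$ and zeros elsewhere. Then $b$ is a nonrandom unit vector, and since $U'U=M_W$,
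$$
\hat d'\cE=b'G,\qquad \cE'(M_W-\hat d\hat d')\cE=G'(I_N-bb')G .
$$
Cochran's theorem gives the stated joint law, which does not depend on the conditioning variables. Statement (\ref{exact}) follows because $y_1-\alpha_1y_2=W\alpha_2+\epsilon$ and $\hat d'W=0$. \qed

\section{Proof of Theorem \ref{generic}}

Step 0. Suppose that $Y$ has a density $f$ with $|u|f(u)\le b$ for all $u$. Integrating $b/|u|$ shows that, for $\theta\in\RR$ and $0\le\eta\le1/2$,
\begin{equation}\label{anti}
\Pp(|Y+\theta|\le\eta|\theta|)\le b\log\frac{1+\eta}{1-\eta}\le3b\eta .
\end{equation}
For a standard normal $Y$ we may take $b=1/3$.

Step 1. We bound $\Delta=1-\hat d'd=\|\hat d-d\|^2/2$. Put $x_k=U_kd$ and $G^2=\sum_{k=0}^K(\|x_k\|-\sqrt{\pi_k})^2$. For $k\ge1$, let $\hat x_k=U_k\hat D_{k-1}/\|\tD\|$, so that $\hat x_k=\|\hat x_k\|u_k$. By the triangle inequality,
$$
\big\|\,\|x_k\|u_k-x_k\big\|\le2\min\{\|\hat x_k-x_k\|,\|x_k\|\}.
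$$
For $k=0$ we have $\|\sqrt{\pi_0}u_0-x_0\|\le2\sqrt{\pi_0}+|\|x_0\|-\sqrt{\pi_0}|$. Therefore
$$
\Delta=\frac12\sum_{k=0}^K\|\sqrt{\pi_k}u_k-x_k\|^2\le G^2+4\pi_0+4\cR/\|\tD\|^2 .
$$
The beta variable $\|x_k\|^2$ has mean $\pi_k$ and variance at most $2\pi_k/N$. Since $(\|x_k\|-\sqrt{\pi_k})^2\le(\|x_k\|^2-\pi_k)^2/\pi_k$, we get $\Ep G^2\le2(K+1)/N$. Moreover, $G$ is a $1$-Lipschitz function of the uniform unit vector $Ud$. By (F2) and (\ref{sizes}),
\begin{equation}\label{Delta}
\Pp(\Delta>\eta)\le\delta+1/N,\qquad\text{where }\eta=4\rho+C\log N/N .
\end{equation}
We take $C$ large enough that $\eta\ge2/(N-1)$. We may assume $\eta\le1/2$, as otherwise the theorem is trivial.

Step 2. Let $(\xi_1,\xi_2)=\hat d'\cE$. The denominator $\hat d'y_2$ is almost surely nonzero, because the last block contributes a conditionally normal term to it. We have $\hat\alpha=\Lambda(\hat\alpha_1)$, where
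$$
\Lambda(a)=\begin{pmatrix}a\\(W'W)^{-1}W'(y_1-ay_2)\end{pmatrix},\qquad
\hat\alpha_1=\alpha_1+\frac{\xi_1}{\|\tD\|(1-\Delta)+\xi_2}.
$$
Define $\bar\alpha_1$ by the same formula with $\Delta=0$. The affine map $\Lambda$ depends on the errors only through $W'\cE$. By Theorem \ref{pivot}, $\Lambda(\bar\alpha_1)$ has exactly the law of $\hat\alpha_I$.

Condition on $W'\cE$. For convex $B$, the set $\Lambda^{-1}(B)$ is an interval. It contains both or neither of $\hat\alpha_1$ and $\bar\alpha_1$ whenever these lie strictly on the same side of each finite endpoint $a$. With $h=\alpha_1-a$,
$$
\hat\alpha_1-a=\frac{\xi_1+h\xi_2+h\|\tD\|(1-\Delta)}{\xi_2+\|\tD\|(1-\Delta)} .
$$
After rescaling, the denominator and the at most two numerators each have the form $g+\theta(1-\Delta)$, where $g$ is conditionally standard normal and $\theta$ is fixed. When $\Delta\le\eta$, such an expression has the same strict sign as $g+\theta$ unless $|g+\theta|\le\eta|\theta|$. By (\ref{anti}) and (\ref{Delta}),
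$$
|\Pp(\hat\alpha\in B)-\Pp(\hat\alpha_I\in B)|\le3\eta+\delta+1/N .
$$

Step 3. Fix $a$, let $h=\alpha_1-a$, and let $\sigma_h^2$ be the variance of $\epsilon_i+hv_i$. Put
$$
e=\frac{\epsilon+hv}{\sigma_h},\quad\theta=\frac{h\|\tD\|}{\sigma_h},\quad g=\hat d'e,\quad V=\frac{\|(M_W-\hat d\hat d')e\|}{\sqrt{N-1}} .
$$
By Theorem \ref{pivot}, $g$ is standard normal and independent of $V$, $\Ep V\le1$, and $(g+\theta)/V$ has the law of $t_I(a)$. Since $M_W(y_1-ay_2)/\sigma_h=M_We+\theta d$, we can write $t(a)=(g+\theta(1-\Delta))/\hat V$, where
$$
|\hat V-V|\le\frac{|\theta|\,\|(M_W-\hat d\hat d')d\|}{\sqrt{N-1}}\le|\theta|\sqrt{\frac{2\Delta}{N-1}} .
$$
When $\Delta\le\eta$, this is at most $\eta|\theta|$. In that case the events $\{t(a)\le x\}$ and $\{g+\theta\le xV\}$ can differ only if
$$
|g-xV+\theta|\le(1+|x|)\eta|\theta| .
$$
The density $f(u)=\Ep\phi(u+xV)$ of $g-xV$ satisfies $|u|f(u)\le1+|x|$, because $|u|\le|u+xV|+|x|V$. By (\ref{anti}), the last event has probability at most $3(1+|x|)^2\eta$; this bound is trivial if $(1+|x|)\eta>1/2$. Adding (\ref{Delta}) completes the proof. \qed

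\section{Proof of Lemma \ref{EW} (Rate for Exponential Weights)}

The proof is a sequential form of the exponential-moment argument for tempered posteriors in \cite{Zhang06}.

Step 0. Let $\cF_k$ be generated by $(U_j,U_jv,\hat D_j)_{j\le k}$. We work on the $\cF_0$-measurable event $\omega^2\le\hat\omega^2\le4\omega^2$. On this event $\|\tD\|\le\hat\omega\sqrt N$, so $\|g-\tD\|^2\le4N\hat\omega^2$ on the support of $\Pi_0$.

For $1\le k\le K$, let $M_k=M_W-\sum_{j<k}U_j'U_j$. This is a projection of rank $N_k=N-m_{k-1}\in[N/2,N]$. Given $\cF_{k-1}$, the rows of $U_k$ form a uniform frame in its range, and $U_kv\sim N(0,\sigma_v^2I)$ is independent of $U_k$.

Step 1. Fix $g$ in the support of $\Pi_0$, write $e=g-\tD$, and define
$$
\mathcal L_k(g)=\frac{\|U_ke\|^2-2(U_ke)'U_kv}{4\hat\omega^2},\qquad
\psi_k(g)=\frac{\pi_k\|M_ke\|^2}{16\hat\omega^2}.
$$
Then $\Pi_k(dg)\propto\exp\{-\mathcal L_k(g)\}\Pi_{k-1}(dg)$. Integrating over $U_kv$ and using $\sigma_v\le\hat\omega$ gives
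$$
\Ep[\exp\{-\mathcal L_k(g)\}\mid\cF_{k-1},U_k]\le\exp\{-\|U_ke\|^2/(8\hat\omega^2)\}.
$$
Given $\cF_{k-1}$, the right side has the law of $\exp(-uB)$, where $u=\|M_ke\|^2/(8\hat\omega^2)\le N/2$ and $B\sim\mathrm{Beta}(n_k/2,(N_k-n_k)/2)$. The product of $B$ and an independent $\chi^2_{N_k}$ variable is $\chi^2_{n_k}$. By Jensen's inequality, and since $\log(1+y)\ge y/2$ on $[0,1]$,
$$
\Ep\exp(-uB)\le\Ep\exp(-u\chi^2_{n_k}/N_k)\le(1+2u/N)^{-n_k/2}\le\exp(-u\pi_k/2).
$$
Hence, for $1\le k\le K-1$,
\begin{equation}\label{mgf}
\Ep[\exp\{\psi_k(g)-\mathcal L_k(g)\}\mid\cF_{k-1}]\le1 .
\end{equation}

Step 2. Let
$$
Z_k=\int\exp\Big\{-\sum_{j=1}^k\mathcal L_j\Big\}\,d\Pi_0,\qquad Y_k=Z_k\exp\Big\{\sum_{j=1}^k\psi_j(\hat D_j)\Big\},
$$
so that $Y_0=1$. Averaging first over the draw of $\hat D_k$ and then using (\ref{mgf}),
$$
\Ep[Y_k\mid\cF_{k-1}]=Y_{k-1}\,\Ep\Big[\int\exp\{\psi_k-\mathcal L_k\}\,d\Pi_{k-1}\Bigm|\cF_{k-1}\Big]\le Y_{k-1}.
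$$
By Markov's inequality, with conditional probability at least $1-1/N$,
\begin{equation}\label{tele}
\sum_{k=1}^{K-1}\psi_k(\hat D_k)\le\log N-\log Z_{K-1}.
\end{equation}

Step 3. We bound $Z_{K-1}$ from below. Choose a set $T$ of $s$ columns such that the projection $g_0$ of $\tD$ on the span of $\tF_T$ satisfies $\|\tD-g_0\|=b_s$. Let $\mathcal B$ be the centered ball of radius $\hat\omega\sqrt N$ in this span, and let $\tau=\sqrt{s/N}$. Since $g_0\in\mathcal B$, the set $(1-\tau)g_0+\tau\mathcal B$ lies in $\mathcal B$. It has relative volume at least $\tau^s$, and its points are within $4\omega\sqrt s$ of $g_0$. With $b^2=b_s^2+16\omega^2s$, it follows that
$$
\Pi_0(\|g-\tD\|\le b)\ge2^{-s}\binom ps^{-1}(s/N)^{s/2}\ge\exp(-3s\ell_s).
$$
Let $\bar e$ be the mean of $g-\tD$ under $\Pi_0$ conditioned on $\|g-\tD\|\le b$. It is $\cF_0$-measurable, and $\|\bar e\|\le b$. By Jensen's inequality,
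$$
-\log Z_{K-1}\le3s\ell_s+\frac{b^2+2|\zeta|}{4\hat\omega^2},\qquad\zeta=\sum_{k=1}^{K-1}(U_k\bar e)'U_kv .
$$
Given $\cF_0$ and $U$, the variable $\zeta$ is centered normal with variance at most $\sigma_v^2b^2$. So $|\zeta|\le\sigma_vb\sqrt{2\log N}$ with probability at least $1-2/N$. Combining this with (\ref{tele}) gives
\begin{equation}\label{sumEW}
\sum_{k=1}^{K-1}\pi_k\|M_k(\hat D_k-\tD)\|^2\le C(b_s^2+\omega^2s\ell_s).
\end{equation}

Step 4. Apply (F1) conditionally on $\cF_k$ and use (\ref{sizes}). With probability at least $1-C/N$, for all $1\le k\le K-1$,
$$
\|U_{k+1}(\hat D_k-D)\|^2\le\frac{2n_{k+1}}{N_{k+1}}\|M_{k+1}(\hat D_k-\tD)\|^2\le12\pi_k\|M_k(\hat D_k-\tD)\|^2 .
$$
The sum of these terms is bounded by (\ref{sumEW}). By (\ref{scale}), the remaining term of $\cR$ is at most $\|U_1D\|^2\le C\omega^2\log N$. \qed

\section{Proof of Lemma \ref{FS} (Rate for Forward Selection)}

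Multiplying $F$ by a scalar does not change the fits, so we take $\phi_0=1$ in Condition SE. Let $\beta$ attain $b_s$ and let $T$ be its support. Let $P_S^k$ be the projection in $\RR^{n_k}$ onto the span of $U_kF_S$. For $1\le k\le K-1$, put
$$
j_k=|S_k\setminus S_{k-1}|,\qquad e_k=\|(I-P^k_{S_k})U_kD\|^2,\qquad\nu_k=\|P^k_{S_{k-1}}U_kv\|^2 .
$$

Step 0. With probability at least $1-C/N$, (\ref{scale}) and the following three statements hold.

First, for a small absolute constant $c_0$, all $k$, all $S$ with $|S|\le c_0n_k/L$, and all $x$ in the span of $[\tD,\tF_S]$,
\begin{equation}\label{embed}
\tfrac12\pi_k\|x\|^2\le\|U_kx\|^2\le2\pi_k\|x\|^2 .
\end{equation}
Indeed, there are at most $e^{c_0n_k}$ such sets $S$, and each span has dimension at most $c_0n_k+1$. The claim follows from (F1) and a union bound.

Second, with $\eta=11/C_\lambda$, for all $1\le k\le K-1$ and all sets $J$,
\begin{equation}\label{noise}
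\|(P^k_{S_{k-1}\cup J}-P^k_{S_{k-1}})U_kv\|^2\le11\sigma_v^2L|J|\le\eta\lambda|J| .
\end{equation}
Here $U_kv$ is independent of $(U,S_{k-1})$. By (F3) with $u=3L|J|$, the first inequality fails for some $k$ and $J$ with probability at most $K\sum_{j\ge1}p^je^{-3jL}\le C/N$. The second inequality follows from (\ref{scale}).

Third,
\begin{equation}\label{nu}
\sum_k\nu_k\le\sigma_v^2\Big(2\sum_k|S_{k-1}|+4L\Big).
\end{equation}
Since $\Ep\exp(\chi^2_j/4)\le\exp(j/2)$, successive conditioning shows that the exponential of $\sum_k\{\nu_k/(4\sigma_v^2)-|S_{k-1}|/2\}$ has mean at most one. Markov's inequality gives (\ref{nu}).

The rest of the proof is deterministic. We choose $C_\lambda\ge8/c_0$ so large that $\eta\le1/768$.

Step 1. Every added column lowers the residual sum of squares by more than $\lambda$, so
\begin{equation}\label{drop}
j_k\lambda\le\|(P^k_{S_k}-P^k_{S_{k-1}})U_ky_2\|^2\le2n_k\omega^2 .
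\end{equation}
Summing and using (\ref{sizes}) gives $|S_k|\le4n_k/(C_\lambda L)\le c_0n_k/(2L)$.

Let $k_0$ be the first index in $\{1,\dots,K-1\}$ with $n_{k_0}\ge2sL/c_0$. If there is none, then $N\le CsL$ and the lemma follows from $\cR\le N\omega^2$. Otherwise $n_{k_0}\le CsL$, and
\begin{equation}\label{start}
|S_{k_0}|\le Cs,\qquad e_{k_0}\le\sum_{k\le k_0}\|U_kD\|^2\le Cs\lambda .
\end{equation}
For $k\ge k_0$, (\ref{embed}) applies to $S_k\cup T$ in both block $k$ and block $k+1$. Hence every $x$ in the span of $[\tD,\tF_{S_k\cup T}]$ satisfies
\begin{equation}\label{transfer}
\|U_{k+1}x\|^2\le12\|U_kx\|^2 .
\end{equation}

Step 2. Let $k>k_0$. By (\ref{transfer}), $\|(I-P^k_{S_{k-1}})U_kD\|^2\le12e_{k-1}$. The first inequality in (\ref{drop}) and (\ref{noise}) then give $\sqrt{j_k\lambda}\le\sqrt{12e_{k-1}}+\sqrt{\eta\lambda j_k}$. Therefore
\begin{equation}\label{jk}
j_k\lambda\le48e_{k-1}.
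\end{equation}

Step 3. Let $k>k_0$ and suppose that $|S_k|+s\le C_1\kappa^2s$. Define
$$
T_k=\{j\in T:\pi_k\beta_j^2\ge72\kappa\lambda\},\qquad J=T_k\setminus S_k,\qquad a_k=\tD-\tF_{T_k}\beta_{T_k}.
$$
We claim that
\begin{equation}\label{rec}
e_k\le\tfrac12e_{k-1}+36\pi_k\|a_k\|^2 .
\end{equation}

Put $Z=(I-P^k_{S_k})U_kF_J$ and $x=Z\beta_J$, with $x=0$ if $J$ is empty. The projection onto the span of $Z$ is $P_Z=P^k_{S_k\cup J}-P^k_{S_k}$. By (\ref{embed}) and Condition SE, the eigenvalues of $Z'Z$ are at least $\pi_k/2$, and each column satisfies $\|Z_j\|^2\le2\kappa\pi_k$. Since the algorithm has stopped, $(Z_j'U_ky_2)^2\le\lambda\|Z_j\|^2$. These facts and the definition of $T_k$ give
$$
\|P_ZU_ky_2\|^2\le4\kappa\lambda|J|,\qquad\|x\|^2\ge36\kappa\lambda|J| .
$$
Now $P_ZU_ky_2=x+P_ZU_ka_k+P_ZU_kv$, and $\|P_ZU_kv\|^2\le\eta\lambda(j_k+|J|)$ by (\ref{noise}). Thus
$$
\|x\|\le3\sqrt{\kappa\lambda|J|}+\sqrt{\eta\lambda j_k}+\|U_ka_k\|\le\tfrac12\|x\|+\sqrt{\eta\lambda j_k}+\|U_ka_k\| .
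$$
It follows that $\sqrt{e_k}\le\|x\|+\|U_ka_k\|\le2\sqrt{\eta\lambda j_k}+3\|U_ka_k\|$. Squaring and using (\ref{jk}) and (\ref{embed}) gives $e_k\le384\eta e_{k-1}+36\pi_k\|a_k\|^2$, which proves (\ref{rec}).

Step 4. A coefficient contributes to $a_k$ only until it enters $T_k$. Since $\sum_{i\le k}\pi_i\le2\pi_k$,
$$
\sum_k\pi_k\|a_k\|^2\le2b_s^2+2\kappa\sum_{j\in T}\ \sum_{k:\,j\notin T_k}\pi_k\beta_j^2\le2b_s^2+288\kappa^2s\lambda\le C\kappa^2s\lambda .
$$
Suppose that (\ref{rec}) holds at all indices strictly between $k_0$ and $k$. Summing it and using (\ref{start}) and (\ref{jk}), we obtain
$$
\sum_{i=k_0}^{k-1}e_i\le2e_{k_0}+72\sum_i\pi_i\|a_i\|^2\le C\kappa^2s\lambda,\qquad|S_k|\le C\kappa^2s .
$$
These constants do not depend on $k$ or $C_1$. For $C_1$ large enough, Step 3 therefore applies at $k$. By induction, (\ref{rec}) holds for all $k_0<k\le K-1$. Consequently $\sum_{k\ge k_0}e_k\le C\kappa^2s\lambda$ and $\sum_kj_k=|S_{K-1}|\le C\kappa^2s$.

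Step 5. By (\ref{noise}),
$$
\|U_k(\hat D_k-D)\|^2=e_k+\|P^k_{S_k}U_kv\|^2\le e_k+\nu_k+\eta\lambda j_k .
$$
By (\ref{nu}), Step 4 and $K\le2L$, we have $\sum_k\nu_k\le C\kappa^2s\lambda$. Using (\ref{start}) and (\ref{transfer}),
$$
\cR\le\sum_{k\le k_0}\|U_kD\|^2+12\sum_{k=k_0}^{K-1}(e_k+\nu_k+\eta\lambda j_k)\le C\kappa^2s\lambda\le C\kappa^2\omega^2sL .
$$
This proves the lemma. \qed

\section{Proof of Theorem \ref{main} and Corollary \ref{cor}}

Step 1. Statement (\ref{exact}) is part of Theorem \ref{pivot}. By Lemma \ref{EW} at the minimizing $s$, or by Lemma \ref{FS}, Theorem \ref{generic} applies with $\rho=Cr$ and $\delta=C/N$. Since $r\ge\log N/N$, Theorem \ref{main} follows.

Step 2. Under the standard assumptions, $\|\tD\|^2/n=1/(Q_n^{-1})_{11}$ is bounded above and away from zero. Hence $r\lesssim s\ell_s/n$, which gives (\ref{rate}) when $p\ge n$. For any $p$, the condition $s\log(ep/s)=o(n)$ implies $s=o(n)$ and hence $s\log(eN/s)=o(n)$. Thus $r\to0$.

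The oracle satisfies (\ref{first}), because $A'X/n=Q_n+o_P(1)$ and $A'\epsilon/\sqrt n\sim N(0,\sigma_\epsilon^2Q_n)$. Affine maps preserve convexity, so Theorem \ref{main} transfers (\ref{first}) to $\hat\alpha$.

Step 3. Let $P_W=I-M_W$. The estimator of $Q_n$ equals $X'(\hat d\hat d'+P_W)X/n$. By Theorem \ref{pivot} and (\ref{Delta}), $(\hat d'y_2)^2/n=\|\tD\|^2/n+o_P(1)$. Since $\|P_Wv\|=O_P(1)$, we also have $X'P_WX/n=A'P_WA/n+o_P(1)$. So the estimator is $Q_n+o_P(1)$. Finally, $\|X(\hat\alpha-\alpha_0)\|=O_P(1)$, which gives $\|y_1-X\hat\alpha\|^2/n=\sigma_\epsilon^2+o_P(1)$. \qed

\section{Proof of Theorem \ref{lower}}

Here $c$ may depend on $\kappa$ and $\gamma$, and we again take $\phi_0=1$. For part (iii), $H$ and $\pi$ are those of the test. For parts (i) and (ii), we set $H=I_n$ and $\pi=1$.

Step 1. We construct the models. By \cite[Lemma 4.10]{Massart}, if $1\le m\le q/4$, a set of size $q$ has $M$ subsets of size $m$, with $\log M\ge0.233\,m\log(q/m)$, whose pairwise symmetric differences exceed $m/2$ in size. Take such subsets $B_1,\dots,B_M$ of $\{2,\dots,p\}$ with $m=s-1$. Then $M\ge2$ and $\log M\ge cs\log(ep/s)$. Put
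$$
\eta^2=\frac1{160\kappa}\min\Big\{1,\frac{\log M}{\pi\mu^2}\Big\},\qquad
g_0=\tF_1,\qquad g_i=\tF_1+\frac{\eta}{\sqrt m}\sum_{j\in B_i}\tF_j,
$$
and let $d_i=g_i/\|g_i\|$.

We have $\|d_i-d_0\|\le2\|g_i-g_0\|/\|g_0\|\le2\eta\sqrt\kappa$. For distinct $i,j\ge1$, the vector $d_i-d_j$ is a combination of at most $2s$ columns of $\tF$. Since $\|g_i\|^2\le2\kappa$, more than $m/2$ of its coefficients have square at least $\eta^2/(2\kappa m)$. Hence
\begin{equation}\label{pack}
\pi\mu^2\|d_i-d_0\|^2\le\frac{\log M}{40},\qquad
1\ge\|d_i-d_j\|^2\ge\frac{\eta^2}{4\kappa}\ge c\min\{1,\underline r/\pi\}.
\end{equation}

For $\theta\in\{0,1\}$, let $\Pp_{\theta,i}$ be the law under which $y_1\sim N(\theta d_i,I_n)$ and $y_2\sim N(\mu d_i,I_n)$ are independent. This is model (\ref{model}) with
$$
D=\mu d_i,\qquad\alpha_1=\theta/\mu,\qquad\alpha_2=0,\qquad
\Sigma=\begin{pmatrix}1+\alpha_1^2&-\alpha_1\\-\alpha_1&1\end{pmatrix}.
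$$
The matrix $\Sigma$ has determinant one and trace at most three, so $\Pp_{\theta,i}\in\cP_\theta$.

Step 2. We show that every rule $\hat\imath$ based on $(H,Hy_1,Hy_2)$ satisfies
\begin{equation}\label{decode}
\frac1M\sum_{i=1}^M\Pp_{1,i}(\hat\imath\ne i)\ge\frac1{20}.
\end{equation}
Call $i$ good if $\|H(d_i-d_0)\|^2\le10\pi\|d_i-d_0\|^2$. By Markov's inequality, each $i$ is good with probability at least $9/10$. Condition on $H$, and let $R_i$ be the likelihood ratio of $(Hy_1,Hy_2)$ under $\Pp_{1,i}$ relative to $\Pp_{1,0}$. For good $i$, (\ref{pack}) gives
$$
\Ep_{1,0}R_i^2=\exp\{(1+\mu^2)\|H(d_i-d_0)\|^2\}\le\sqrt M .
$$
The good indices therefore contribute at most
$$
M^{-1}\Ep_{1,0}\max_{i\text{ good}}R_i\le M^{-1}(M\sqrt M)^{1/2}=M^{-1/4}
$$
to the average probability of success. Since $1/10+2^{-1/4}<19/20$, (\ref{decode}) follows.

Step 3. Let $H=I_n$. Fix $x\in\{0,q_\gamma\}$ and a test function $\varphi(y_1,y_2)\in[0,1]$. Put
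$$
\tau=\exp(x-1/2),\qquad\Lambda_i=\exp(d_i'y_1-1/2),\qquad\varphi_i=1\{d_i'y_1>x\}.
$$
Then $\Lambda_i=d\Pp_{1,i}/d\Pp_{0,i}$ and $\varphi_i=1\{\Lambda_i>\tau\}$. Consequently
\begin{equation}\label{NP}
\Phi(1-x)-\tau\Phi(-x)-(\Ep_{1,i}\varphi-\tau\Ep_{0,i}\varphi)=\Ep_{0,i}G_i(y_2),
\end{equation}
where $G_i(y_2)$ is the integral of $|\varphi_i-\varphi|\,|\Lambda_i-\tau|$ over $y_1\sim N(0,I_n)$.

For $i\ne j$, let $u=\|d_i-d_j\|/2\le1/2$. Write $d_i'y_1=Y+uY'$ and $d_j'y_1=Y-uY'$, where $Y\sim N(0,1-u^2)$ and $Y'\sim N(0,1)$ are independent. The event $\{|Y-x|\le u,\ Y'\ge2\}$ has probability at least $cu$. On this event $\varphi_i=1$ and $\varphi_j=0$, so $|\varphi_i-\varphi|+|\varphi_j-\varphi|=1$. On the same event, both $|\Lambda_i-\tau|$ and $|\Lambda_j-\tau|$ are at least $\tau u/2$. Thus, for every $y_2$,
$$
G_i(y_2)+G_j(y_2)\ge cu^2\ge c\underline r .
$$
Let $\hat\imath(y_2)$ minimize $G_i(y_2)$. Then $G_i\ge c\underline r/2$ whenever $\hat\imath\ne i$. The law of $y_2$ is the same under $\Pp_{0,i}$ and $\Pp_{1,i}$. By (\ref{decode}) and (\ref{NP}), some $i$ therefore satisfies
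\begin{equation}\label{short}
\Ep_{1,i}\varphi-\tau\Ep_{0,i}\varphi\le\Phi(1-x)-\tau\Phi(-x)-c\underline r .
\end{equation}

Step 4. Taking $x=q_\gamma$ in (\ref{short}) and using $\Ep_{0,i}\varphi\le\gamma$ proves (ii).

For (i), take $x=0$, so that the constant in (\ref{short}) depends only on $\kappa$. Let $\varphi$ be the conditional probability that $\check\alpha_1>0$ given the data. The oracle estimate $d_i'y_1/d_i'y_2$ is positive with probability $1/2$ under $\Pp_{0,i}$, and with probability at least $\Phi(1)-\Phi(-\mu)$ under $\Pp_{1,i}$. By (\ref{short}), the supremum in (i) is at least $(c\underline r-\Phi(-\mu))/2$. Since $\underline r\ge\mu^{-2}$, this is at least $c\underline r/4$ for $\mu\ge\mu_0$.

Step 5. For (iii), work under $\Pp_{1,i}$ and condition on $(H,Hy_1,Hy_2,z)$. The numerator of the Student statistic is $N(z'd_i,1)$. The residual sum of squares is independent of it and is stochastically at least as large as a central chi-square with the same degrees of freedom. The critical value is positive, so the Neyman--Pearson lemma bounds the conditional power by
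$$
\Phi\big(\max\{z'd_i,0\}-q_\gamma\big)\le\Phi(1-q_\gamma)-c\|z-d_i\|^2 .
$$
Since $Hz=0$, we have $\Ep_{1,i}\|z-d_i\|^2\ge\Ep\|Hd_i\|^2=\pi$ for every $i$. Now apply (\ref{decode}) to the rule that selects the $d_i$ nearest to $z$. By (\ref{pack}), some $i$ also satisfies $\Ep_{1,i}\|z-d_i\|^2\ge c\min\{1,\underline r/\pi\}$. The larger of $\pi$ and $\min\{1,\underline r/\pi\}$ is at least $\sqrt{\underline r}$, which proves (iii). \qed

\end{document}
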